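# The Minimax Price of Objective Estimation in Gaussian Predictive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy obtained by maximizing an estimated objective looks better than it is. Ito, Yabe and Fujimaki (2018) corrected this bias. They asked how far the variance of the correction can be reduced, and how it combines with robust optimization. We study the worst case of both questions, for objectives that are affine in a parameter observed with Gaussian error of known covariance.

Measure values in units of the largest standard error of a fixed strategy. Let $w\ge1$ bound the Gaussian width of the feasible set, and let the strategy concede $\epsilon\le w$ of estimated value. The true value can then be estimated with error of order $r=\min\{w,\sqrt{w/\epsilon}\}$.

Our main result is a converse. For every $\kappa\in(0,1)$ and all large $w$, there is a problem of dimension polynomial in $w$ on which every such strategy and every estimator, biased or not, errs by $w^{-\kappa}r$ with probability at least $1/2$ at some parameter. At $\epsilon=0$, no correction improves polynomially on making no correction. The factor $w^{-\kappa}$ can be replaced by a constant in dimension $w^2e^{r^2}$. For the root mean squared error of unbiased estimators, it can be replaced by a constant in dimension $w^2$.

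## 1. Introduction

In predictive optimization, one estimates a parameter $\theta^*$ by $\hat\theta$ and executes a maximizer $\hat z$ of $f(z,\hat\theta)$. Before committing to $\hat z$, the user wants to know its true value $f(\hat z,\theta^*)$. The *simple evaluation* $f(\hat z,\hat\theta)$ is too high on average, a phenomenon known as the optimizer's curse (Smith & Winkler, 2006).

Ito et al. (2018) introduced a parameter perturbation method whose bias vanishes with its step size, for general affine objectives. Their experiments show the variance growing as the step shrinks. They left three problems open: reducing this variance, constructing confidence regions, and combining bias correction with robust optimization. All three depend on one question: *how accurately can the value of an optimized strategy be known, and how much optimality must be given up to know it better?*

Later work gives guarantees under additional structure. Gupta & Rusmevichientong (2021) and Gupta et al. (2021) treat weakly coupled or stable problems. Iyengar et al. (2023) give large-sample corrections. Andrews et al. (2024) and Zrnic & Fithian (2024) construct confidence intervals for the best of several candidates. Berman et al. (2026) compare corrections, and Bastani et al. (2026) exhibit failures of model-based evaluation. Another line of work randomizes the decision to make inference easier (Tian & Taylor, 2018; Rasines & Young, 2023; Leiner et al., 2025).

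Less is known about what no method can do. The classical minimax theory concerns the best of $d$ independent candidates (Sackrowitz & Samuel-Cahn, 1986), where the curse is only $O(\sqrt{\log d})$ standard errors. In large optimization problems it can be a power of $d$, because it accumulates over many estimated coefficients. One might expect so large a sum to be predictable. We show that it need not be.

Our contributions, all in the Gaussian model with known covariance, are as follows.

First, we construct problems of dimension polynomial in the width $w$ on which every estimator of $f(\hat z,\theta^*)$ errs by $w^{1-\kappa}$ at some parameter. Simple evaluation errs by $O(w)$. The construction is a hierarchical prior whose log-likelihood ratio is small while its gradient is large.

Second, we allow the strategy to be modified in any way, at an expected cost $\epsilon\le w$ in estimated value. The best worst-case error is then $\min\{w,\sqrt{w/\epsilon}\}$. This is sharp up to $w^\kappa$ in polynomial dimension and up to constants in exponential dimension. For unbiased estimators and $\epsilon\ge1/w$, it is sharp up to constants in every dimension $d\ge w^2$.

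Third, we show that a robustified mixed strategy attains this rate for $\epsilon\ge1/w$. It is deterministic, and it comes with an exactly unbiased estimator and finite-sample two-sided confidence intervals. The rate itself also follows from known randomization methods, as Section 4.1 explains. The lower bounds are the main novelty.

Section 2 sets up the problem and Section 3 states the main theorem. Sections 4 and 5 prove the upper and lower bounds.

## 2. Predictive Optimization

An objective that is affine in $\theta$ is determined by a slope and an intercept. We therefore identify a strategy with a pair $z=(a,b)\in\mathbb R^d\times\mathbb R$ and write
$$f(z,\theta)=\langle a,\theta\rangle+b .$$
A *problem* is a nonempty compact set $Z$ of strategies. Its convex hull $\bar Z$ is the set of mixed strategies. Let $g(x)=\max_{z\in Z}f(z,x)$, and let $z(x)$ be a measurable maximizer.

After a linear change of coordinates, a Gaussian estimator with known covariance takes the form
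$$\hat\theta=\theta^*+\delta,\qquad \delta\sim\mathcal N(0,I_d).$$
We call $Z$ *normalized* if $|a|\le1$ on $Z$, where $|\cdot|$ is the Euclidean norm. Every fixed strategy then has standard error at most one. The *width* of $Z$ is
$$w(Z)=\mathbb E\max_{(a,b)\in Z}\langle a,\delta\rangle .$$
It bounds the optimistic bias, and it is at most $\sqrt d$ for normalized problems.

**Example 1** (Project selection). Choose at most $q$ of $d$ projects with unknown returns and known costs. The slope is the indicator of the chosen set. After normalization, the width is $O(\sqrt{q\log(ed/q)})$.

**Example 2** (Portfolio optimization). With known return covariance, the slope encodes the portfolio weights and the intercept is minus the risk penalty. The constraints may be arbitrary.

**Example 3** (Price optimization). If demand is a fixed-design linear regression with known Gaussian noise, then revenue is affine in the regression coefficients and their estimator is Gaussian.

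A *procedure* is a possibly randomized map from $\hat\theta$ to a strategy $\tilde z=(\tilde a,\tilde b)\in\bar Z$ and an estimate $\rho\in\mathbb R$. It knows $Z$ and has unlimited computing power. By sufficiency, this covers hold-out, cross-validation and resampling of Gaussian data. Define
$$\mathrm{gap}=g(\hat\theta)-f(\tilde z,\hat\theta)\ge0,\qquad \mathrm{err}=\rho-f(\tilde z,\theta^*).$$
The procedure *concedes at most $\epsilon$* if $\mathbb E[\mathrm{gap}]\le\epsilon$ for all $\theta^*$. It is *unbiased* if $\mathbb E[\mathrm{err}]=0$ for all $\theta^*$. The problem of Ito et al. (2018) is the case $\epsilon=0$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Standard tools, including the inequalities of Harris, Pinsker and Sudakov, can be found in Boucheron et al. (2013).

## 3. The Price of Objective Estimation

### 3.1. Main Theorem

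**Theorem 1.** *Let $w\ge1$, $0\le\epsilon\le w$ and $r=\min\{w,\sqrt{w/\epsilon}\}$. All problems below are normalized and have width at most $w$.*

**(a)** *Every problem has a procedure that concedes at most $\epsilon$ and satisfies $\mathbb E[\mathrm{err}^2]\le4r^2$ for all $\theta^*$. If $\epsilon\ge1/w$, it can be taken unbiased.*

**(b)** *For every $\kappa\in(0,1)$ there is $C_\kappa$ with the following property. If $w\ge C_\kappa$ and $d\ge w^{C_\kappa}$, there is a problem in dimension $d$ on which every procedure conceding at most $\epsilon$ satisfies*
$$\sup_{\theta^*}\ \Pr\big(|\mathrm{err}|\ge w^{-\kappa}r\big)\ge\tfrac12 .$$

**(c)** *If $d\ge w^2e^{r^2}$, the conclusion of (b) holds with $cr$ in place of $w^{-\kappa}r$.*

**(d)** *If $d\ge w^2$, there is a problem in dimension $d$ on which every unbiased procedure conceding at most $\epsilon$ has $\mathbb E[\mathrm{err}^2]\ge cr^2$ at $\theta^*=0$.*

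For $1/w\le\epsilon\le w$, the rate says that concession times mean squared error is of order $w$.

Parts (b) and (c) also constrain confidence intervals. Take $\rho$ to be the midpoint of an interval with coverage $3/4$. At some parameter, its half-length reaches the stated threshold with probability at least $1/4$.

Parts (a) and (d) can be rescaled to slopes in $[-1,1]^d$ with unit noise per coefficient, since the hard instance in (d) has sign vectors as slopes. For unbiased procedures, the larger of the concession and the root mean squared error then has minimax order $d^{2/3}$.

### 3.2. Connection to Hypothesis Testing

Consider testing $\theta^*=0$ against a prior, with log-likelihood ratio $\ell$. The function $\ell$ is convex, so it is the optimal value function of a problem whose strategies are its tangent planes. The optimal slope is $\nabla\ell$, which is also the posterior mean under that prior.

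The linear part of the true value is therefore $0$ under the null and has posterior mean $|\nabla\ell|^2$ under the alternative. Evaluation is hard when $|\nabla\ell|$ is large and the test is nevertheless inconclusive. Section 5.4 arranges this while keeping the width close to $|\nabla\ell|$. Section 5.5 then reduces the dimension.

## 4. Bias Correction Algorithms

In this section, $Z$ is normalized and $w(Z)\le w$, with $w\ge1$.

### 4.1. Noise-Splitting Method

The following is the Gaussian form of hold-out validation (Tian & Taylor, 2018; Rasines & Young, 2023; Leiner et al., 2025). Draw an independent $W\sim\mathcal N(0,I_d)$ and set
$$\tilde z=z(\hat\theta+\sqrt t\,W),\qquad\rho=f(\tilde z,\hat\theta-W/\sqrt t).$$

**Proposition 2.** *This procedure is unbiased, concedes at most $tw$, and has $\mathbb E[\mathrm{err}^2]\le1+1/t$.*

*Proof.* The vectors $\delta+\sqrt tW$ and $\delta-W/\sqrt t$ are independent, which gives both claims about the error. By Jensen's inequality,
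$$\mathbb Eg(\hat\theta)\le\mathbb Eg(\hat\theta+\sqrt tW)=\mathbb Ef(\tilde z,\hat\theta)+\sqrt t\,\mathbb E\langle\tilde a,W\rangle .$$
Conditioning on $\delta+\sqrt tW$ shows that the last term equals $\frac t{1+t}\mathbb E\langle\tilde a,\delta+\sqrt tW\rangle\le tw$. □

*Proof of Theorem 1(a).* If $\epsilon\ge1/w$, take $t=\epsilon/w$. Otherwise $r=w$, and we use simple evaluation. Its error lies in $[-S_-,S_+]$, where $S_\pm=\max_Z\langle a,\pm\delta\rangle$. Each $S_\pm$ has mean $w(Z)\ge0$ and variance at most one. Hence $\mathbb E[\mathrm{err}^2]\le2w^2+2\le4r^2$. □

### 4.2. Robustification Method

Randomization can be replaced by a penalized robust objective,
$$\min_u\Big\{f(z,x+u)+\frac{|u|^2}{2\lambda}\Big\}=f(z,x)-\frac\lambda2|a|^2 .$$
Let $z_\lambda(x)$ be its unique maximizer over $\bar Z$, and let $F(x)$ be the slope of $z_\lambda(x)$. By strong concavity, $F$ is the $1/\lambda$-Lipschitz gradient of a convex function. Its Jacobian $J$ thus exists almost everywhere and satisfies $0\preceq J\preceq I/\lambda$.

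> **Algorithm 1** Robustification with Stein's correction
>
> **Input:** $\hat\theta$, $\lambda>0$, $0<s\le\lambda/2$, and a level $\alpha\in(0,1)$.
> 1. Compute $\tilde z=z_\lambda(\hat\theta)$ and $J=J(\hat\theta)$.
> 2. Set $\rho=f(\tilde z,\hat\theta)-\operatorname{tr}J$ and $\hat v=|\tilde a|^2/2+\operatorname{tr}J^2$.
> 3. Output $\tilde z$, $\rho$, and the interval $\rho\pm\big(s\hat v+s^{-1}\log(2/\alpha)\big)$.

**Proposition 3.** *For every $\theta^*$, Algorithm 1 is unbiased, has $\mathrm{gap}\le\lambda/2$, and has $\mathbb E[\mathrm{err}^2]\le1+w/\lambda$. Its interval contains $f(\tilde z,\theta^*)$ with probability at least $1-\alpha$. If $\lambda\ge4/w$, the choice $s=(1+w/\lambda)^{-1/2}$ is allowed and gives expected half-length at most $(1+\log(2/\alpha))\sqrt{1+w/\lambda}$.*

*Proof.* The penalty lies in $[0,\lambda/2]$, which bounds the gap. We have $\mathrm{err}=\langle F,\delta\rangle-\operatorname{tr}J$. For Lipschitz $F$, this variable has mean zero and second moment $\mathbb E[|F|^2+\operatorname{tr}J^2]$ (Stein, 1981; Bellec & Zhang, 2021). Moreover,
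$$\mathbb E\operatorname{tr}J^2\le\lambda^{-1}\mathbb E\operatorname{tr}J=\lambda^{-1}\mathbb E\langle F,\delta\rangle\le w/\lambda .$$

For the interval we use a Gaussian change of variables, as in Ramer (1974). The maps $\delta\mapsto\delta\mp sF(\theta^*+\delta)$ are bi-Lipschitz bijections, so
$$\mathbb E\Big[e^{\pm s\langle F,\delta\rangle-s^2|F|^2/2}\det(I\mp sJ)\Big]=1 .$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain $\mathbb E\exp(\pm s\,\mathrm{err}-s^2\hat v)\le1$. Markov's inequality gives the coverage. The last claim follows from $\mathbb E\hat v\le1+w/\lambda$ and $\sqrt{\lambda/w}\le\lambda/2$. □

The concession also controls the loss of *true* value, on average over noise levels. The argument integrates the scaling identity of Ito et al. (2018, Proposition 3). Put $\eta_\lambda(t)=\mathbb Ef(z_{\lambda/t}(\theta^*+\delta/t),\theta^*)$, with $z_0=z$.

**Proposition 4.** *For every $\theta^*$, $\ \big|\int_1^2(\eta_0(t)-\eta_\lambda(t))\,dt\big|\le\lambda/2$.*

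*Proof.* The function $\Psi_\lambda(t)=\mathbb E\max_{\bar Z}\{tf(z,\theta^*)+\langle a,\delta\rangle-\lambda|a|^2/2\}$ is convex, with subgradient $\eta_\lambda(t)$. Integrate, and use $0\le\Psi_0-\Psi_\lambda\le\lambda/2$. □

## 5. Lower Bounds

We now write $\theta$ for the parameter and $X$ for the observation. A hard problem stays hard when unused coordinates are appended, because these only supply extra randomness.

Constant lower bounds come from the one-dimensional problem $Z=\{(1,0)\}$, which has width zero. Under the prior $\mathcal N(0,100)$, every estimator has $\Pr(|\mathrm{err}|\ge1/2)\ge1/2$. Every unbiased estimator has variance at least one. We may therefore assume that $r$ exceeds any given constant in (c) and (d), and that $r>w^\kappa/2$ in (b).

### 5.1. Unbiased Estimators

For large $n$, Hoeffding's inequality gives a set $\mathcal K\subset\{\pm n^{-1/2}\}^n$ of $\lfloor e^{n/16}\rfloor$ vectors with pairwise inner products at most $1/2$. For $x\in\mathbb R^n$, let $v_1(x)$ and $v_2(x)$ be the elements with the largest and second largest inner product with $x$. The margin is $\mu(x)=\langle v_1-v_2,x\rangle$.

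**Lemma 5.** *There are absolute constants $0<t_1<t_2$ such that $\Pr(t_1<\sqrt n\,\mu(X)<t_2)\ge1/2$ for all large $n$, where $X\sim\mathcal N(0,I_n)$.*

*Proof.* By Sudakov's inequality and Gaussian concentration, the set $E=\{c_0\sqrt n\le\langle v_1,x\rangle\le2\sqrt n\}$ has probability at least $3/4$, for an absolute $c_0>0$ and large $n$. For $s>0$, the shift $x\mapsto x+sv_1(x)$ keeps the winner, is injective, and preserves Lebesgue measure. It increases $\mu$ by at least $s/2$.

Shift $E\cap\{\mu<t\}$ by $s=0,2t,4t,\dots\le n^{-1/2}$. The images are disjoint, and each shift multiplies the Gaussian density by at least $e^{-3}$. Hence
$$\Pr(E,\ \mu<t)\le2e^3t\sqrt n .$$
Next shift $E\cap\{\mu>t\}$ by $s=-t/2$. This also keeps the winner, and it multiplies the density by at least $e^{c_0t\sqrt n/2-t^2/8}$. Hence
$$\Pr(E,\ \mu>t)\le e^{-c_0t\sqrt n/2+t^2/8}.$$
Choose $t_1$ and $t_2$ to make both bounds at most $1/8$. The level sets of $\mu$ are null, so the lemma follows. □

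*Proof of Theorem 1(d).* Let $n=\lfloor c_1r^2\rfloor$ for a small constant $c_1$, and let $q=\lfloor w^2/n\rfloor$. Take all slopes in $q^{-1/2}\mathcal K^q$, with intercept zero. The dimension is $qn\le w^2$, so the width is at most $w$.

At $\theta=0$ we have $\mathrm{err}=\rho$, and we may assume $\mathbb E_0\rho^2<\infty$. Unbiasedness says that
$$\mathbb E_0[\rho\,H(X)]=\mathbb E_0\langle\tilde a,\nabla H(X)\rangle\tag{1}$$
for every $H(x)=e^{\langle\theta,x\rangle}$. These functions span a dense subspace of the Gaussian Sobolev space $W^{1,2}$. Hence (1) holds for all Lipschitz $H$, including constants.

Let $H$ be the sum over the $q$ blocks of the margin clipped to $[t_1/\sqrt n,\,t_2/\sqrt n]$. Then $\operatorname{Var}H\le qt_2^2/n$.

Consider one block. A mixture $a$ of elements of $\mathcal K$ with weight $1-\omega$ on $v_1$ has gap at least $\omega\mu$. It also satisfies $\langle a,v_1-v_2\rangle\ge1/2-3\omega$. On the event of Lemma 5, the block's part of $\nabla H$ is $v_1-v_2$, and almost everywhere else it is zero. Summing over blocks gives
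$$\mathbb E_0\langle\tilde a,\nabla H\rangle\ge\frac{\sqrt q}4-\frac{3\sqrt n\,\epsilon}{t_1}.$$
Since $\epsilon\le w/r^2$ and $\sqrt{q/n}\ge w/(\sqrt2c_1r^2)$, the right side is at least $\sqrt q/8$ for small $c_1$. Applying the Cauchy–Schwarz inequality to (1) with $H-\mathbb E_0H$ gives $\mathbb E_0\rho^2\ge n/(64t_2^2)\ge cr^2$. □

### 5.2. Confusing Blocks

For arbitrary estimators we put a prior on $\theta$. Say that a procedure *$(\Gamma,\varrho)$-succeeds* if $\mathrm{gap}<\Gamma$ and $|\mathrm{err}|<\varrho$, where $\Gamma,\varrho>0$. Markov's inequality gives the following criterion.

> (∗) If no procedure $(\Gamma,\varrho)$-succeeds with probability above $1/4$, and $\Gamma\ge4\epsilon$, then every procedure conceding at most $\epsilon$ has $\Pr(|\mathrm{err}|\ge\varrho)\ge1/2$.

**Definition 6.** A *confusing block* with positive parameters $(n,M,T,s,p,\beta)$, where $p,\beta\le1$, consists of:

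- a finitely supported prior on $[0,\infty)^n$;
- a problem $\mathcal A\ni(0,0)$ whose slopes satisfy $a\in[0,1]^n$ and $\|a\|_1\le M$;
- an event $\mathcal G$ determined by $(\theta,X)$.

These must satisfy:

1. $\Pr(\max_{z\in\mathcal A}f(z,X)>0)\le p$ and $\Pr(\mathcal G)\ge\beta p$.
2. On $\mathcal G$, $\Pr(\theta=0\mid X)\ge1/3$.
3. On $\mathcal G$, every $(a,b)\in\mathcal A$ has gap at least $s(T-\langle a,\theta\rangle)$.

Condition 3 extends to mixtures by linearity. Thus, on $\mathcal G$, a nearly optimal strategy has $\langle a,\theta\rangle\ge T/2$, although the data cannot exclude $\theta=0$.

For an integer $q$, take $B=\lfloor q/(100p)\rfloor$ independent copies of the block. Let $Z_q$ be the problem of choosing an element of $\mathcal A$ in each copy, at most $q$ of them nonzero, and adding their values.

**Lemma 7.** *If $\beta q\ge C$, then no procedure for $Z_q$ can $(c\beta qsT,\ cT\sqrt{\beta q})$-succeed with probability above $0.2$.*

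*Proof.* Let $Q(V;l)$ be the largest probability that $V$ lies in an interval of length $l$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $V_i$ and $0<l\le l'$,
$$Q\Big(\sum_iV_i;\,l'\Big)\le\frac{Cl'}{l}\Big(\sum_i\big(1-Q(V_i;l)\big)\Big)^{-1/2}.\tag{2}$$

Put $R=\beta q/800$. Let $\mathcal E$ be the event that at most $q$ copies have a positive optimum and that $\mathcal G$ occurs in at least $2R$ copies. The first count has mean at most $q/100$. The second is binomial with mean at least $4R$. Hence $\Pr(\mathcal E)\ge0.98$ once $R\ge100$.

Let $\mathcal F$ be generated by $X$ and the procedure's randomness. With probability at least $0.96$, we have $\Pr(\mathcal E\mid\mathcal F)\ge1/2$. Fix such an outcome, and suppose that $\mathrm{gap}<RsT/2$.

Put $V_i=\langle\tilde a_i,\theta_i\rangle$ and $\pi_i=\Pr(\theta_i=0\mid\mathcal F)$. On $\mathcal E$ the cardinality constraint does not bind, so the gap is the sum of the nonnegative gaps of the copies. By condition 3, at least $R$ copies satisfy both $\mathcal G$ and $V_i\ge T/2$. By condition 2,
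$$\sum_{i:\ \pi_i\ge1/3}\Pr(V_i\ge T/2\mid\mathcal F)\ge R/2 .$$

Given $\mathcal F$, the $V_i$ are independent, and $\mathrm{err}$ is a constant minus $\sum_iV_i$. An interval of length $T/4$ misses either $0$ or $[T/2,\infty)$. Therefore, conditionally,
$$\sum_i\big(1-Q(V_i;T/4)\big)\ge R/6 .$$
Apply (2) with $l=T/4$ and $l'=cT\sqrt R$, taking first $c$ small and then $R$ large. The conditional probability of $|\mathrm{err}|<l'/2$ is at most $0.1$. The success probability is therefore at most $0.04+0.1$. □

### 5.3. Project Selection

The first block is a sparse normal mixture of the kind studied by Ingster (1997) and Donoho & Jin (2004).

*Proof of Theorem 1(c).* Let $\Delta\ge1$ and $n=1$. Let $\theta\in\{0,\Delta\}$, with prior odds $e^{-3\Delta^2/2-2}$ for $\Delta$. Set
$$\mathcal A=\{(0,0),(1,-2\Delta)\},\qquad\mathcal G=\{\theta=\Delta,\ \ 1/\Delta\le X-2\Delta\le2/\Delta\}.$$
On $\mathcal G$ the posterior odds are at most one, and slope $a$ has gap at least $(1-a)/\Delta$. Gaussian tail bounds show that $p=\Pr(X>2\Delta)$ and $\Pr(\mathcal G)$ are both of order $e^{-2\Delta^2}/\Delta$. We thus have a confusing block with $M=1$, $T=\Delta$, $s=\Delta^{-2}$ and $\beta\ge c$.

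The problem $q^{-1/2}Z_q$ is normalized and has dimension $B\le Cqe^{3\Delta^2}$. It has at most $e^{Cq\Delta^2}$ strategies, so its squared width is at most $C_1q\Delta^2$ for an absolute $C_1\ge1$. The thresholds of Lemma 7 become $(c\sqrt q/\Delta,\ c\Delta)$.

Take $\Delta=c_1r$ and $q=\lfloor w^2/(C_1\Delta^2)\rfloor$, where $c_1$ is small and $r\ge1/c_1$. Then $q$ is large enough for Lemma 7, because $r\le w$. Also $B\le w^2e^{r^2}$. Finally, $c\sqrt q/\Delta\ge4\epsilon$, because $r^2\epsilon\le w$. Apply (∗). □

### 5.4. A Hierarchical Block

The preceding block uses a signal that is exponentially more frequent than its selection. This prevents a reduction to polynomial dimension. The next block has large $T$, nearly matching $M$, and only polynomially much signal per selection.

**Proposition 8.** *For every $m\ge400$ there is $C_m$ such that, for every $k\ge1$, there is a confusing block with prior on $\{0,1\}^n$ and*
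$$T=(m/80)^k,\qquad 1\le M\le C_m(7m)^k,\qquad s=2^{-k}/M,$$
$$\max\{1/\beta,\ \log(n/p)\}\le C_mk4^k,\qquad\mathbb E\|\theta\|_1\le p\,C_m^k .$$

The recursion in the proof is a smoothed relative of the one of Derrida & Retaux (2014). A function that fluctuates much less than its gradient suggests is called superconcentrated (Chatterjee, 2014).

*Proof.* Set
$$K=13m,\quad\Lambda=4(m+3)e^K,\quad y=2\log(800e^K\Lambda^k),\quad u_j=\frac{4^{-j}}{8y},$$
$$h(t)=\Big[\log\frac{1+e^t}{1+e^{-y}}\Big]_+,\qquad h'(t)=\frac{e^t}{1+e^t}\mathbf 1\{t\ge-y\}.$$
The function $h$ is convex and nondecreasing, and $h(t)\le(t+y)_+$.

**Step 1: The tree.** Coordinates are the leaves of a tree of height $k$. Leaves have level $0$, and a node of level $j+1$ has $B_j$ children. Each child of a *planted* node of level $j+1$ is planted independently with probability $o_j/(1+o_j)$, where $o_j=e^{-\tau_j}$. Children of unplanted nodes are unplanted. Planted leaves have mean $1$, and other leaves have mean $0$. The numbers $B_j$ and $\tau_j$ are chosen in Step 2.

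For the observations below a node of level $j$, let $P$ be the standard Gaussian law and $Q_j$ the law when the node is planted. Define scores by
$$\ell_0(x)=x-\tfrac12,\qquad\ell_{j+1}=\sum_{i=1}^{B_j}\big[h(\ell_{j,i}-\tau_j)-\log\zeta_j\big],\qquad\zeta_j=\mathbb E_Pe^{h(\ell_j-\tau_j)}\ge1,$$
where $\ell_{j,i}$ is the score of child $i$.

Each $\ell_j$ is convex and coordinatewise nondecreasing. The chain rule with $h'$ defines a subgradient $D\ell_j$ with entries in $[0,1]$. Its $\ell_1$ norm $M_j$ satisfies
$$M_0=1,\qquad M_{j+1}=\sum_ih'(\ell_{j,i}-\tau_j)M_{j,i}.$$

The measures $\tilde Q_j=e^{\ell_j}P$ are probability measures, and we write $\tilde{\mathbb E}_j$ for their expectations. We have $\tilde Q_{j+1}=\nu_j^{\otimes B_j}$, where $\nu_j=\zeta_j^{-1}e^{h(\ell_j-\tau_j)}P$.

**Step 2: Thresholds and tails.** We maintain the bound
$$\tilde{\mathbb E}_j\,e^{2u_j\ell_j}\le e^K,\tag{3}$$
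which is clear for $j=0$. Assume (3), and drop the index $j$.

Choose $\tau\ge-1$ to maximize $e^{ut}\tilde Q(\ell\ge t)$ over $t\ge-1$. This function is upper semicontinuous and tends to zero by (3), so the maximum exists. Put $\alpha=\tilde Q(\ell\ge\tau)$.

Since $\tilde Q(\ell<-1)\le1/e$ and $u\le1/8$, we have $\alpha e^{u\tau}\ge1/2$. By (3), $\alpha e^{2u\tau}\le e^K$. Consequently,
$$\alpha\ge e^{-K}/4,\qquad\tau\le(K+1)/u,\qquad\alpha e^{u\tau}\le e^K .\tag{4}$$
Maximality and $\tilde Q(\ell\ge-1)\ge1/2$ also give
$$\tilde Q(\ell\ge t)\le2\alpha e^{-u(t-\tau)}\qquad\text{for all }t\in\mathbb R.\tag{5}$$
Set $B=\lceil m/(o\alpha)\rceil$. As $o\le e$,
$$m\le Bo\alpha\le m+3,\qquad Bo\le\Lambda .\tag{6}$$

We use the following consequence of integration by parts twice. If a measure $\sigma$ satisfies $\sigma(\ell\ge t)\le Ae^{-u(t-\tau)}$ for all $t$, and $0\le v\le u/2$, then
$$\int_{\ell\ge\tau-y}e^{vh(\ell-\tau)}\,d\sigma\le Ae^{uy}\frac u{u-v}\le3A .\tag{7}$$

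Put $V=e^{\ell-\tau}$ and $Y=e^{h(\ell-\tau)}-1$. Then $0\le Y\le V\mathbf 1\{\ell\ge\tau-y\}$ and $V\,dP=o\,d\tilde Q$. Take $v=u/2=2u_{j+1}$. Using $(1+Y)^{1+v}\le1+2Y(1+Y)^v$, followed by (5)–(7), we obtain
$$\tilde{\mathbb E}_{j+1}e^{v\ell_{j+1}}\le\big(\mathbb E_P(1+Y)^{1+v}\big)^B\le(1+12o\alpha)^B\le e^{12(m+3)}\le e^K .$$
This closes the induction. Statements (3)–(5) hold up to and including level $k$.

**Step 3: The score is nearly a log-likelihood ratio.** Let $d_j=\mathrm{TV}(Q_j,\tilde Q_j)$, so that $d_0=0$. In the notation of Step 2, put
$$\nu'=\frac{P+o\tilde Q}{1+o}=\frac{1+V}{1+o}\,P,\qquad U=\min\{V,e^{-y}\}.$$
Since $1+V=(1+Y)(1+U)$, the density $d\nu'/d\nu$ is proportional to $1+U$. Hence
$$\chi^2(\nu'\|\nu)\le\mathbb E_\nu U^2\le\mathbb E_P[U^2(1+V)]\le2oe^{-y}.$$
Pinsker's inequality gives $\mathrm{TV}(\nu'^{\otimes B},\tilde Q_{j+1})\le\sqrt{\Lambda e^{-y}}$.

The true law is $Q_{j+1}=\big((P+oQ_j)/(1+o)\big)^{\otimes B}$, which is within $\Lambda d_j$ of $\nu'^{\otimes B}$. Thus $d_{j+1}\le\Lambda(d_j+e^{-y/2})$, and
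$$d_j\le2\Lambda^ke^{-y/2}=e^{-K}/400\qquad(j\le k).\tag{8}$$

**Step 4: The gradient is not too large.** We claim that
$$\tilde{\mathbb E}_j[M_j;\ \ell_j\ge t]\le(7m)^j\cdot2\alpha_je^{-u_j(t-\tau_j)}\qquad\text{for all }t.\tag{9}$$
For $j=0$ this is (5).

Under $\tilde Q_{j+1}$, the variable $\ell_{j+1}-h(\ell_{j,1}-\tau_j)$ is independent of the first child. It is at most $\ell_{j+1}$, so it obeys the tail bound (5) at level $j+1$. Also,
$$h'(\ell_j-\tau_j)\,d\nu_j\le o_j\mathbf 1\{\ell_j\ge\tau_j-y\}\,d\tilde Q_j .$$
By symmetry among the children,
$$\tilde{\mathbb E}_{j+1}[M_{j+1};\ \ell_{j+1}\ge t]\le2\alpha_{j+1}e^{-u_{j+1}(t-\tau_{j+1})}\,B_jo_j\;\tilde{\mathbb E}_j\big[M_je^{u_{j+1}h(\ell_j-\tau_j)};\ \ell_j\ge\tau_j-y\big].$$
By (7) with $\sigma=M_j\tilde Q_j$, the last expectation is at most $6\alpha_j(7m)^j$. Since $6B_jo_j\alpha_j\le7m$, claim (9) follows.

**Step 5: Many planted leaves influence the score.** For a planted node of level $j$, call a leaf below it *connected* if the following holds. Every node on the path to that leaf, other than the starting node, is planted and has score at least the threshold of its level. Let $S_j$ count the connected leaves, with $S_0=1$. We claim that
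$$\Pr\big(S_j\ge(m/20)^j\big)\ge0.9 .\tag{10}$$

Generate the planting from independent Bernoulli marks on the nodes. Both $S_j$ and $\ell_j$ are nondecreasing functions of these marks and the Gaussian noises. Harris's inequality says that increasing events of independent variables are positively correlated.

By (4) and (8), $Q_j(\ell_j\ge\tau_j)\ge\alpha_j/2$. So, by induction, a planted child satisfies both $\ell_j\ge\tau_j$ and $S_j\ge(m/20)^j$ with probability at least $0.45\alpha_j$. The number of such planted children is binomial, with mean at least $B_j(o_j/4)(0.45\alpha_j)\ge m/10$. By Chebyshev's inequality, it is at least $m/20$ with probability at least $1-40/m\ge0.9$. This proves (10).

**Step 6: The block.** Write $\ell=\ell_k$, and put $M=300e^K(7m)^k$ and $\bar t=(K+5)/(2u_k)$. By (3), (4) and (9),
$$\tilde Q_k\big(-1\le\ell\le\bar t,\ M_k\le M\big)\ge1-e^{-1}-e^{-5}-0.01>0.61 .$$
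Also, $Q_k(dQ_k/dP>2e^\ell)\le2d_k$. Combine these bounds with (8) and (10). When the root is planted, the following hold together with probability at least $1/2$:
$$-1\le\ell\le\bar t,\qquad M_k\le M,\qquad S_k\ge(m/20)^k,\qquad dQ_k/dP\le2e^\ell .\tag{11}$$
Hence there is $t_0\in[-1,\bar t]$ such that (11) and $\ell\in[t_0,t_0+1]$ hold together with probability at least $1/(2\bar t+4)$.

Plant the root with probability $p_1=e^{-t_0-2}$. Let $\mathcal G$ be the event that it is planted, that (11) holds, and that $\ell\in[t_0,t_0+1]$.

Let $\mathcal A$ be the closure of the set consisting of $(0,0)$ and the tangent planes
$$\big(D\ell(x),\ \ \ell(x)-t_0+1-\langle D\ell(x),x\rangle\big),\qquad\|D\ell(x)\|_1\le M .$$
The intercepts are bounded, by induction on the level, because $h(t)-th'(t)$ is bounded. So $\mathcal A$ is compact. Its optimal value is at most $G(x)=(\ell(x)-t_0+1)_+$, with equality on $\mathcal G$. We now check Definition 6.

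*Condition 1.* Since $\mathbb E_Pe^\ell=1$, the optimum is positive with probability at most $p_1+e^{1-t_0}\le22p_1$. Take $p=\min\{1,22p_1\}$ and $\beta=1/(44\bar t+88)$.

*Condition 2.* On $\mathcal G$, the posterior odds that the root is planted are at most $2e^{t_0+1}p_1/(1-p_1)<2$.

*Condition 3.* On $\mathcal G$, let $\chi$ be the indicator of the connected leaves, so that $\chi\le\theta$. Put $X'=X-s\chi$.

Consider a node on a path from the root to a connected leaf. Each factor $h'$ along this path is at least $1/2$ at $X$. The node's own subgradient therefore has $\ell_1$ norm at most $2^kM=1/s$. By convexity, its score falls by at most one from $X$ to $X'$.

At $X'$, every factor along the path is thus at least $h'(-1)>1/4$. Convexity now gives
$$\ell(X)-\ell(X')\ge s\langle D\ell(X'),\chi\rangle\ge s4^{-k}(m/20)^k=sT .$$
The root's score also falls by at most one, so $G(X)-G(X')=\ell(X)-\ell(X')$. For any $z=(a,b)\in\mathcal A$,
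$$f(z,X)=f(z,X')+s\langle a,\chi\rangle\le G(X')+s\langle a,\theta\rangle\le G(X)-s\big(T-\langle a,\theta\rangle\big).$$

It remains to check the size bounds. We have $1/u_k=O_m(k4^k)$. By (4) and (6), $\log B_j\le\log\Lambda+(K+1)/u_j$. These bound $1/\beta$ and $\log(n/p)$ as claimed. Finally, $\mathbb E\|\theta\|_1\le p_1\Lambda^k\le p\Lambda^k$. □

### 5.5. Reducing the Dimension

The tree has very many leaves, but its slopes and parameters have small $\ell_1$ norm. We compress it by a random projection in the manner of Johnson & Lindenstrauss (1984). The point to check is that the projected observation reveals almost nothing extra.

**Lemma 9.** *Let $R_1,R_2,\Gamma,\varrho\ge1$. Consider a problem whose slopes satisfy $a\in[0,1]^n$ and $\|a\|_1\le R_1$, and a prior on $\{0,1\}^n$ with $\Pr(\|\theta\|_1>R_2)\le0.01$. Suppose that no procedure $(\Gamma,\varrho)$-succeeds with probability above $0.2$.*

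*Then, for every $d\ge CR_1^2R_2^2\log(2n)$, there are a normalized problem in dimension $d$ of width at most $\sqrt{2R_1\log(2n)}$ and a prior under which no procedure $(\Gamma/\sqrt{8R_1},\ \varrho/\sqrt{8R_1})$-succeeds with probability above $1/4$.*

*Proof.* Let $\Phi\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. The projected problem has strategies $(\Phi a,b)$, parameter $\Phi\theta$ and observation $Y=\Phi\theta+\delta$.

Call $\Phi$ *good* if all entries of $\Phi^\top\Phi-I$ are at most $1/(2R_1R_2)$ in absolute value. By Bernstein's inequality and a union bound, this has probability at least $0.99$. For good $\Phi$,
$$|\Phi a|^2\le2R_1,\qquad\mathbb E\max_a\langle\Phi a,\delta\rangle\le R_1\mathbb E\|\Phi^\top\delta\|_\infty\le2R_1\sqrt{\log(2n)} .$$
Dividing the objective by $\sqrt{2R_1}$ gives the required normalization and width. It remains to find a good $\Phi$ for which, before this division, $(\Gamma/2,\varrho/2)$-success has probability at most $1/4$.

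Let $P_\theta$ be the law of $(\Phi,Y)$, and define $X=\sqrt d\,\Phi^\top Y/|Y|$. Under $P_0$, the vector $X$ is standard Gaussian and independent of $Y$. Define
$$P'_\theta=e^{\langle\theta,X\rangle-|\theta|^2/2}P_0 .$$
Under $P'_\theta$, the vectors $X\sim\mathcal N(\theta,I_n)$ and $Y\sim\mathcal N(0,I_d)$ are independent. The law of $(\Phi,Y)$ given $X$ does not depend on $\theta$. So under $P'$, any rule based on $(\Phi,Y)$ is a randomized procedure for the original problem.

We compare the two laws. We have $dP_\theta/dP_0=e^{\langle\Phi\theta,Y\rangle-|\Phi\theta|^2/2}$ and $\langle\Phi\theta,Y\rangle=\langle\theta,X\rangle|Y|/\sqrt d$. Splitting $\Phi\theta$ along $Y$ and its orthogonal complement gives $\mathbb E'_\theta|\Phi\theta|^2=|\theta|^2+|\theta|^4/d$. Using $\mathbb E|Y|\ge\sqrt{d-1}$, we obtain
$$\mathrm{KL}(P'_\theta\|P_\theta)=|\theta|^2\Big(1-\frac{\mathbb E|Y|}{\sqrt d}\Big)+\frac{|\theta|^4}{2d}\le\frac{2R_2^2}d$$
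whenever $|\theta|^2=\|\theta\|_1\le R_2$. For such $\theta$, the total variation distance is at most $0.01$.

For each $(\Phi,Y)$, choose an action $(z,\rho)$ maximizing the posterior probability of projected success. The prior is finite and success is defined by strict inequalities. The maximum is therefore attained in a fixed countable dense set of actions, and the choice can be made jointly measurable.

If $\Phi$ is good and $\|\theta\|_1\le R_2$, the original and projected true values of any strategy differ by at most $1/2$. The two gaps differ by at most
$$2R_1\|X\|_\infty\,\big|\,|Y|/\sqrt d-1\big| .$$
Under $P'_\theta$, this has mean at most $CR_1\sqrt{\log(2n)/d}$, so it exceeds $1/2$ with probability at most $0.01$. Outside that event, projected success implies $(\Gamma,\varrho)$-success in the original problem.

Under the true law, the probability that $\Phi$ is good and the rule succeeds is therefore at most $0.2+3(0.01)$. Some good $\Phi$ has optimal success probability at most $0.23/0.99<1/4$. □

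*Proof of Theorem 1(b).* Recall that $r>w^\kappa/2$. Fix $m\ge100^{40/\kappa}$ and put $W=w^{\kappa/20}$. Let $k$ be the largest integer with $L:=m^k\le r^2w^{-\kappa}$. Then $L\ge w^\kappa/(4m)$, so $k\to\infty$ as $w\to\infty$. All remaining inequalities hold for $w$ large in terms of $\kappa$.

Since $100^k\le L^{\kappa/40}\le W$, the block of Proposition 8 satisfies
$$\max\Big\{\frac ML,\ \frac LT,\ \frac1{sL},\ \frac1\beta,\ \log\frac np\Big\}\le W .$$
Take $q=\lfloor w^2/(LW^3)\rfloor$. Because $r\le w$, we have $q\ge W^{17}/2$. Lemma 7 thus applies to $Z_q$, with
$$\Gamma=c\beta qsT\ge1,\qquad\varrho=cT\sqrt{\beta q}\ge1 .$$

The dimension of $Z_q$ is at most $qe^W$, and its prior has $\mathbb E\|\theta\|_1\le qC_m^k/100$. Apply Lemma 9 with $R_1=qM$ and $R_2=qC_m^k$. Both are bounded by fixed powers of $w$, so every $d\ge w^{C_\kappa}$ is allowed.

The resulting problem has squared width at most
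$$2qM\log(2qe^W)\le\frac{2w^2}{W^2}\big(W+\log(2w^2)\big)\le w^2 .$$
Its two thresholds satisfy
$$\frac{\Gamma}{\sqrt{8qM}}\ge\frac{cw}{LW^5}\ge cW^{15}\frac w{r^2}\ge4\epsilon,$$
$$\frac{\varrho}{\sqrt{8qM}}\ge\frac{c\sqrt L}{W^2}\ge\frac{cr}{\sqrt m\,W^{12}}\ge w^{-\kappa}r .$$
Criterion (∗) completes the proof. □

## 6. Conclusion

For affine objectives and Gaussian estimates with known covariance, we have identified the worst-case trade-off between optimizing a strategy and knowing its value. For the exact optimizer, no correction gains a fixed power of the width over simple evaluation on all problems of polynomial dimension. Conceding $\epsilon\in[1/w,w]$ of estimated value reduces the mean squared error to order $w/\epsilon$. Both noise splitting and robustification attain this rate.

The lower bounds are worst-case statements and do not rule out accurate corrections for structured problems. The exponent $C_\kappa$ in our proof is large. We do not know its best value, or whether the factor $w^{-\kappa}$ can be removed for biased estimators in polynomial dimension. Unknown covariance and non-Gaussian errors also remain open.
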